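# On Minimax Testing of Independence in Presence of Fixed-Design Covariates: a Kolmogorov-Distance Rate with Infinitely Many Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the independence of a random variable and an event given a covariate $x\in[0,1]^d$ with a quasi-uniform fixed design. The probability of the event, the continuous distribution function of the variable, and their covariance function have Hölder smoothness $\alpha>0$, $\beta>0$ and $\gamma>d/2$ in $x$. Dependence is measured by the $L_2(dx)$-norm of the Kolmogorov distance. For all such parameters we find the minimax separation rate up to constant factors. In an explicit region it is polynomially slower than both the classical testing rate and the product bias $n^{-(\alpha+\beta)/d}$, and its exponent has infinitely many break points. The same lower bound holds for every infinite Vapnik–Chervonenkis class of sets. Under the same conditions we obtain rate-optimal tests of exact and approximate validity of the conditional Koziol–Green model.

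**Keywords:** empirical processes of independence, minimax testing, double robustness, $U$-statistics, Koziol–Green model.

## 1. Introduction and preliminaries

Empirical processes of independence of a random element and an event were studied by Abdushukurov and Kakadjanova [1]. Abdushukurov and Abdikalikov [2] considered them in fixed-design regression. They investigated Gaussian limits at one covariate value and proposed a Kolmogorov-type statistic for checking the conditional Koziol–Green model. That model is an assumption on all covariate values. Here we determine how small a departure from it can be detected by any test.

Let $(Z_i,\delta_i)$, $i=1,\dots,n$, be independent observations at design points $x_i\in[0,1]^d$. The element $Z_i$ takes values in a measurable space $(\mathfrak X,\mathfrak B)$, and $\delta_i$ is the indicator of an event. A model $P=\{P_x\}$ specifies the law of the pair at every $x\in[0,1]^d$. Put
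$$
p_x=P_x(\delta=1),\qquad Q_x(A)=P_x(Z\in A),\qquad \Lambda_x(A)=P_x(Z\in A,\delta=1)-p_xQ_x(A).
$$
The hypothesis $\mathcal H$ of independence states that $\Lambda_x=0$ for all $x$. For a class $\mathcal F\subset\mathfrak B$ let
$$
\|\Lambda_x\|=\sup_{A\in\mathcal F}|\Lambda_x(A)|,\qquad \rho=\rho(P)=\Big(\int_{[0,1]^d}\|\Lambda_x\|^2dx\Big)^{1/2}.
$$
For the class of half-lines, $\|\cdot\|$ is the Kolmogorov norm. Given a family of models, the *minimax separation* $\varepsilon_n$ is the infimum of those $\varepsilon>0$ for which some test $\Psi$, possibly randomized, satisfies
$$
\sup_{P\in\mathcal H}E_P\Psi+\sup_{\rho(P)\ge\varepsilon}E_P(1-\Psi)\le\tfrac13 .
$$

Suppose that the design is quasi-uniform and that $p_x$, $Q_x(A)$, $\Lambda_x(A)$ have Hölder smoothness $\alpha$, $\beta$, $\gamma$ in $x$, uniformly in $A\in\mathcal F$, where $\gamma>d/2$. Write
$$
s=(\alpha+\beta)/d,\qquad b=\beta/d,\qquad g=\gamma/d.
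$$
For a single set $A$ there are two obstacles to testing. Noise gives Ingster's rate $n^{-2g/(4g+1)}$ [3]. The unknown functions $p_x$ and $Q_x(A)$ give a bias $n^{-s}$, which is the product of their local approximation errors. This leads to the *product rule*
$$
\varepsilon_n\asymp n^{-2g/(4g+1)}+n^{-s}. \tag{1}
$$

The bias is $O(n^{-s})$ uniformly over $\mathcal F$, and half-lines form a Donsker class. One might therefore expect (1) for the Kolmogorov norm. We show that it is false in general. Define
$$
e_j(s)=\frac{2j+(2j-1)(2j-2)s}{4j+(2j-1)/g+(2j-1)(2j-2)},\qquad
e_*(s,b)=\inf_{j\ge1}\max\Big\{e_j(s),\ s-\frac b{2j-2}\Big\}, \tag{2}
$$
where the term with $j=1$ is $e_1=2g/(4g+1)$. Our main result, Theorem 2.2, states that for half-lines and continuous distributions
$$
\varepsilon_n\asymp n^{-e_*(s,b)} .
$$
This rate is polynomially slower than (1) exactly when
$$
\frac g{2g+1}<s<\frac{2g}{4g+1}+\min\Big\{\frac1{12g+3},\frac b2\Big\}. \tag{3}
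$$
The exponent has infinitely many break points, which accumulate at the left end of (3). Moreover, in the region (3) a nontrivial Vapnik–Chervonenkis (VC) class of sets obeys the product rule if and only if it is finite.

The index $j$ in (2) has the following meaning. Divide the line into $N$ intervals. A peak of $\Lambda_x$ of height $\varepsilon$ in an unknown interval contributes about $\varepsilon^{2j}$ to the sum of the $2j$-th powers of the increments. Models from $\mathcal H$ can imitate a contribution $Nn^{-2js}$. So narrow peaks call for high powers, but high powers are harder to estimate.

Product conditions on nuisance errors are basic in conditional independence testing [4] and in the estimation of causal effects [5]. Neykov, Balakrishnan and Wasserman [6] found minimax rates for conditional independence in total variation, with a random scalar covariate and Lipschitz-type conditions. Testing in the norm of a class of sets, without covariates, is studied in [7]. The closest fixed-design result known to us is that of Kotekal and Kundu [8], who obtained a rate of the type (1) for testing heteroskedasticity.

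Several of our tools come from earlier work. Local differences, and mixtures over the values of a nuisance function at the design points, were used in [9, 8]. Nested interval partitions were used for testing in [10]. Unbiased estimation of even powers and priors with matching moments come from the estimation of norms [11, 12], and they are also central to tests with tolerance [13, 14]. The case $\gamma\le d/2$ and random designs are not treated here.

## 2. Asymptotic results

Let $\Sigma(\alpha,L)$ be the class of functions on $[0,1]^d$ whose partial derivatives of order $\lceil\alpha\rceil-1$ are Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $L$. We use the following conditions, with $c_0,L,\alpha,\beta>0$.

**(C1)** $|x_i-x_{i'}|\ge n^{-1/d}/c_0$ for $i\ne i'$, and every cube in $[0,1]^d$ with side $c_0n^{-1/d}$ contains a design point.

**(C2)** The function $x\mapsto p_x$ belongs to $\Sigma(\alpha,L)$, and $x\mapsto Q_x(A)$ belongs to $\Sigma(\beta,L)$ for every $A\in\mathcal F$.

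**(C3)** The function $x\mapsto\Lambda_x(A)$ belongs to $\Sigma(\gamma,L)$ for every $A\in\mathcal F$, and $\gamma>d/2$.

**(C4)** $\mathfrak X=\mathbb R$, $\mathcal F=\{(-\infty,t]:t\in\mathbb R\}$, and each $G_x(t)=Q_x((-\infty,t])$ is continuous in $t$.

In each theorem $\varepsilon_n$ refers to the family of all models satisfying the listed conditions. Positive constants $c,C$ may depend on $\mathcal F$ and the parameters of these conditions, but not on $n$ or $P$. The tests may use these parameters. Throughout, $n$ is sufficiently large.

The number $e_j=e_j(s)$ is the zero of the increasing function
$$
f_j(e)=e-\frac12+\frac{2j-1}{4j}\Big(\frac eg-(2j-2)(s-e)\Big).
$$
Put $s_\infty=g/(2g+1)$ and $e_*=e_*(s,b)$.

**Lemma 2.1** (The exponent). *Let $s,b>0$.*

*(a) We have $0<e_*\le\min\{s,e_1\}$, and $e_*=s$ if and only if $s\le s_\infty$. For $s>s_\infty$ the infimum in (2) is attained.*

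*(b) We have $e_*=e_1$ if and only if $s\ge e_1+\min\{1/(12g+3),\,b/2\}$.*

*(c) For fixed $b$, the function $s\mapsto e_*$ is piecewise linear on compact subintervals of $(s_\infty,\infty)$. It has infinitely many break points, accumulating at $s_\infty$.*

*Proof.* The number $e_j$ is a convex combination of $s$ and $s_j=2jg/(4jg+2j-1)$. The weight of $s_j$ is positive and tends to zero, and $s_j$ decreases strictly to $s_\infty$. Hence the terms of the infimum in (2) tend to $s$, and the $j$-th term is less than $s$ exactly when $s_j<s$. This gives (a).

For $j\ge2$, the inequality $e_j\ge e_1$ is equivalent to $f_j(e_1)\le0$, that is, to $s-e_1\ge1/((2j-1)(4g+1))$. So the $j$-th term is at least $e_1$ exactly when
$$
s-e_1\ge\min\Big\{\frac1{(2j-1)(4g+1)},\frac b{2j-2}\Big\}.
$$
The right side is largest for $j=2$, which gives (b).

On a compact subinterval of $(s_\infty,\infty)$ the difference $s-e_*$ is bounded away from zero. Only finitely many $j$ matter there, so $e_*$ is piecewise linear. Suppose that $e_*$ is affine on a right neighbourhood of $s_\infty$. Then it coincides there with one of the functions $e_j(s)$ or $s-b/(2j-2)$. None of them tends to $s_\infty$ as $s\downarrow s_\infty$. This contradicts $s_\infty\le e_*\le s$ and proves (c). $\square$

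Partition $[0,1]^d$ into $m$ congruent cubes $B$, called *blocks*.

**Lemma 2.2** (Block averages). *Assume (C3). There is an integer $r_0$ such that the following holds when $m^{1/d}$ is a multiple of $r_0$. If $\bar\Lambda_B$ is the average of $\Lambda_x$ with respect to any probability measure on $B$, then*
$$
\rho\le2\Big(\frac1m\sum_B\|\bar\Lambda_B\|^2\Big)^{1/2}+Cm^{-g}. \tag{4}
$$
*Moreover,*
$$
\frac1m\sum_B\sup_{x\in B}\|\Lambda_x\|^2\le C(\rho^2+m^{-2g}),\qquad \sup_x\|\Lambda_x\|\le C\rho^{1/2}. \tag{5}
$$

*Proof.* Let $D\subset[0,1]^d$ be a cube with side $h$, and let $\rho_D^2$ be the mean of $\|\Lambda_x\|^2$ over $D$. On $D$, each function $\Lambda_x(A)$ is within $Ch^\gamma$ of a polynomial of degree less than $\gamma$. By equivalence of norms on such polynomials, for $x,x'\in D$,
$$
\|\Lambda_x\|\le C(\rho_D+h^\gamma),\qquad \|\Lambda_x-\Lambda_{x'}\|\le C\rho_D|x-x'|/h+Ch^\gamma. \tag{6}
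$$
The choice $D=B$ gives the first bound in (5). For the second take $h^d=\rho\le1$, and use $\rho_D\le\rho h^{-d/2}$ and $g>1/2$. If $\rho=0$, let $h\to0$ instead.

Now group the blocks into cubes $D$ with side $h=r_0m^{-1/d}$. For $x\in B\subset D$, (6) gives
$$
\|\Lambda_x\|\le\|\bar\Lambda_B\|+C\rho_D/r_0+Ch^\gamma,
$$
where $C$ does not depend on $r_0$. Take $L_2(dx)$-norms and choose $r_0\ge2C$. $\square$

Fix a number $0<e\le\min\{s,e_1\}$ and put
$$
\varepsilon=n^{-e},\qquad \nu=n^{-s},\qquad m\asymp\varepsilon^{-1/g},
$$
with $m$ as in Lemma 2.2. Thus $\nu\le\varepsilon$. We also write
$$
\zeta(N,q)=n^{-1/2}(m/N)^{1/2-1/(2q)},\qquad R_j=(\varepsilon/\nu)^{2j}.
$$
Direct substitution gives
$$
\zeta(R_{j-1},2j)\asymp\varepsilon\,n^{f_j(e)}. \tag{7}
$$

We now construct the empirical process. Let the integer $r$ exceed the dimension of the space of polynomials in $d$ variables of degree at most $\max\{\alpha,\beta\}$. By (C1), each block can be divided into $k\asymp n/m$ congruent cubes, called *cells*, each containing at least $2r$ design points. Since $e\le e_1$ and $g>1/2$,
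$$
k\varepsilon\asymp n^{1-e-e/g},\qquad 1-e-e/g\ge\frac{2g-1}{4g+1}>0. \tag{8}
$$

Fix two disjoint groups of $r$ design points in each cell. An independent fair coin declares one of them the *training* group and the other the *working* group. Let $\mathcal G$ be generated by all coins and training observations.

Consider one block, and omit its index where possible. Let $x_{iu}$, $u\le r$, be the working points of its $i$-th cell, with observations $(Z_{iu},\delta_{iu})$. Choose a unit vector $(w_{iu})_{u\le r}$ orthogonal to the values at these points of all the above polynomials. Define
$$
W_i(A)=\Big(\sum_uw_{iu}\delta_{iu}\Big)\Big(\sum_uw_{iu}\mathbf 1\{Z_{iu}\in A\}\Big),\qquad \mu_i(A)=E[W_i(A)\mid\mathcal G],
$$
$$
\bar\mu_B=\frac1k\sum_i\mu_i,\qquad \bar\Lambda_B=\frac1k\sum_{i,u}w_{iu}^2\Lambda_{x_{iu}},\qquad H_B=\frac1{kr}\sum_{i,u}Q_{x_{iu}} .
$$
By independence of the observations,
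$$
\mu_i(A)=\sum_uw_{iu}^2\Lambda_{x_{iu}}(A)+\Big(\sum_uw_{iu}p_{x_{iu}}\Big)\Big(\sum_uw_{iu}Q_{x_{iu}}(A)\Big).
$$
Taylor's formula and (C2) give, for $A\in\mathcal F$,
$$
\Big|\mu_i(A)-\sum_uw_{iu}^2\Lambda_{x_{iu}}(A)\Big|\le Cn^{-\alpha/d}\min\Big\{n^{-b},\sum_uQ_{x_{iu}}(A)\Big\}\le C\nu. \tag{9}
$$
The same bound holds for complements of sets from $\mathcal F$ and, under (C4), for intervals.

Assume (C4), and let $\bar N$ be the power of two with $1/\varepsilon\le\bar N<2/\varepsilon$. In each block cut the line at the training order statistics of ranks $\lceil lkr/\bar N\rceil$, $1\le l<\bar N$. Merging neighbouring intervals in pairs, we obtain nested partitions $\Pi_{B,N}$ into $N$ intervals, $N=2,4,\dots,\bar N$.

**Lemma 2.3** (Empirical partitions). *Assume (C1) and (C4). With probability tending to one uniformly in $P$, we have $H_B(I)\le12/N$ for all $B$, $N$ and $I\in\Pi_{B,N}$.*

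*Proof.* Let $\bar H$ be the average of $Q_x$ over all $2kr$ selected points of $B$. It is nonrandom, and $H_B\le2\bar H$. Divide the line into $\bar N$ auxiliary intervals of $\bar H$-measure $1/\bar N$.

The training frequency of an auxiliary interval has mean $1/\bar N$ and is an average of $k$ independent variables with values in $[0,1]$. By Chernoff's bound and (8), all these frequencies in all blocks are at least $1/(2\bar N)$, except with probability at most $m\bar N\exp(-k/(8\bar N))=o(1)$.

An interval $I\in\Pi_{B,N}$ has training frequency at most $1/N+1/(kr)\le2/N$. So it contains at most $4\bar N/N$ auxiliary intervals and meets at most two more. Hence $\bar H(I)\le6/N$. $\square$

Let $\Pi_B$ be any $\mathcal G$-measurable partitions of $\mathfrak X$ into $N$ sets, and let $q\ge2$ be even. Define the statistic
$$
U=\frac1m\sum_B\sum_{I\in\Pi_B}\frac1{k^q}\sum_{i_1,\dots,i_q\ \mathrm{distinct}}W_{i_1}(I)\cdots W_{i_q}(I) \tag{10}
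$$
and the quantities
$$
V_B(I)=\frac1k\Big(\sum_i\mu_i(I)^2\Big)^{1/2},\qquad M^q=\frac1m\sum_{B,I}|\bar\mu_B(I)|^q,\qquad V^q=\frac1m\sum_{B,I}V_B(I)^q .
$$

**Lemma 2.4** (Bias and variance). *If $H_B(I)\le12/N$ for all $B$ and $I\in\Pi_B$, then, with $\zeta=\zeta(N,q)$ and constants depending also on $q$,*
$$
|E[U\mid\mathcal G]-M^q|\le CV(M+V)^{q-1},\qquad \operatorname{Var}(U\mid\mathcal G)^{1/2}\le C\zeta(\zeta+M+V)^{q-1}.
$$

*Proof.* We argue conditionally on $\mathcal G$. Put $T(I)=|\bar\mu_B(I)|+V_B(I)$, and let $\sigma_l$ denote the elementary symmetric polynomial of degree $l$.

By Newton's identities, $l!\,\sigma_l$ is the $l$-th power of the first power sum plus a fixed linear combination of products of power sums. Each product has total degree $l$ and contains a power sum of degree at least two. For $a\ge2$ we have $|\sum_i\mu_i(I)^a|\le(kV_B(I))^a$. Therefore
$$
\big|q!\,k^{-q}\sigma_q(\mu_1(I),\dots,\mu_k(I))-\bar\mu_B(I)^q\big|\le CV_B(I)T(I)^{q-1}.
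$$
Summation and Hölder's inequality give the first assertion.

Next expand the contribution $U_B$ of one block, where $U=m^{-1}\sum_BU_B$:
$$
U_B-EU_B=\sum_{1\le|S|\le q}\sum_Ic_S(I)\prod_{i\in S}\big(W_i(I)-\mu_i(I)\big),
$$
where $S\subset\{1,\dots,k\}$ and $c_S(I)=q!\,k^{-q}\sigma_{q-|S|}(\mu_i(I):i\notin S)$. Removing the indices in $S$ changes the first power sum by at most $\sqrt q\,kV_B(I)$. So Newton's identities also give $|c_S(I)|\le Ck^{-|S|}T(I)^{q-|S|}$.

Let $\Gamma(I,I')=k^{-1}\sum_i|\operatorname{Cov}(W_i(I),W_i(I'))|$. We have $\sum_{I'}|W_i(I')|\le r^{3/2}$ and $k^{-1}\sum_iE|W_i(I)|\le r^{3/2}H_B(I)$. Hence the symmetric matrix $\Gamma$ has row sums at most $C/N$. Terms with different $S$ are orthogonal, so
$$
\begin{aligned}
\operatorname{Var}U_B&\le C\sum_{l=1}^qk^{-l}\sum_{I,I'}T(I)^{q-l}T(I')^{q-l}\Gamma(I,I')^l\le C\sum_{l=1}^q(Nk)^{-l}\sum_IT(I)^{2q-2l}\\
&\le CN(Nk)^{-q}+C(Nk)^{-1}\sum_IT(I)^{2q-2}.
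\end{aligned}
$$
Since $2q-2\ge q$, we have $\sum_{B,I}T(I)^{2q-2}\le(m(M+V)^q)^{2-2/q}$. Independence of the blocks gives
$$
\operatorname{Var}U\le C\frac Nm(Nk)^{-q}+C(Nk)^{-1}m^{-2/q}(M+V)^{2q-2}.
$$
It remains to use $\zeta^2\asymp(Nk)^{-1}(N/m)^{1/q}$. $\square$

The next two lemmas prepare the lower bound.

**Lemma 2.5** (Local perturbations). *Let $\mathcal F$ be an infinite class of VC dimension $v<\infty$. For every $N$ there are a probability measure $Q$, disjoint sets $I_1,\dots,I_N$ with $Q(I_l)=1/N$, and a function $\chi$ with values $\pm1$ and $\int_{I_l}\chi\,dQ=0$, such that the numbers*
$$
c_l(A)=2N\int_{A\cap I_l}\chi\,dQ\in[-1,1]
$$
*have the following properties:*

*(i) for each $A\in\mathcal F$, at most $v$ of them are nonzero;*

*(ii) for each $l$, there is $A\in\mathcal F$ with $|c_l(A)|=1$.*

*For half-lines, $Q$ can be taken uniform on $[0,1]$.*

*Proof.* For half-lines take $N$ equal intervals, with $\chi=1$ on their left halves and $\chi=-1$ on their right halves.

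In general we use the bounded alternation argument familiar from model theory [15]. Since $\mathcal F$ is infinite, there are points $z_1,z_2,\dots$ any two of which are separated by a set from $\mathcal F$. Colour each increasing $(v+1)$-tuple by a binary word which is not the trace on it of any set from $\mathcal F$. By Ramsey's theorem we can pass to an infinite subsequence on which the colour is constant.

Then no $A\in\mathcal F$ separates $v+1$ of the pairs $\{z_{2l-1},z_{2l}\}$. Otherwise one point from each pair could be chosen so as to realize the forbidden word.

Take $Q$ uniform on $z_1,\dots,z_{2N}$, with $I_l=\{z_{2l-1},z_{2l}\}$ and $\chi(z_i)=(-1)^i$. The points lie in disjoint measurable sets, which can replace the singletons if necessary. Now $c_l(A)=\mathbf 1_A(z_{2l})-\mathbf 1_A(z_{2l-1})$, and (i), (ii) follow. $\square$

For functions $\xi_l(x)$ with $|\xi_l|\le1/(2N)$, define the model $P^\xi$ by
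$$
P_x^\xi(dz,\{\delta\})=\tfrac12\big(1+(2\delta-1)\theta_x(z)\big)Q(dz),\qquad \theta_x=N\chi\sum_l\xi_l(x)\mathbf 1_{I_l}.
$$
In this model
$$
p_x=\tfrac12,\qquad Q_x=Q,\qquad \Lambda_x(A)=\tfrac14\sum_l\xi_l(x)c_l(A). \tag{11}
$$
We shall use a standard fact about bumps. A sum of disjointly supported translates of a fixed smooth bump, rescaled to width $h$ and with coefficients at most $ch^\alpha$ in absolute value, belongs to $\Sigma(\alpha,L)$ when $c$ is small.

**Lemma 2.6** (Imitation of dependence). *Assume (C1). There is $\kappa>0$ with the following property. If $N\le n^b$ and $|\xi_l(x)|\le\kappa\nu$ for all $l,x$, then the law of the sample under $P^\xi$ is a mixture of its laws under models from $\mathcal H$ satisfying (C2) and (C3). In these models $Q_x\ll Q$.*

*Proof.* Let $0\le\psi_i\le1$ be disjointly supported bumps of width $\asymp n^{-1/d}$ with $\psi_i(x_i)=1$. For signs $\omega_1,\dots,\omega_n$, let $Z$ and $\delta$ be independent at each $x$, with
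$$
p_x=\frac12\Big(1+\sqrt\kappa\,n^{-\alpha/d}\sum_i\omega_i\psi_i(x)\Big),\qquad
\frac{dQ_x}{dQ}=1+\frac{n^{\alpha/d}}{\sqrt\kappa}\sum_i\omega_i\psi_i(x)\theta_{x_i}.
$$
The last density has integral one and differs from $1$ by at most $\sqrt\kappa\,Nn^{-b}\le\sqrt\kappa$. By Lemma 2.5(i), the coefficients of the bumps in $Q_x(A)$ are at most $v\sqrt\kappa\,n^{-b}$ in absolute value. Thus (C2) holds for small $\kappa$. Condition (C3) holds because $\Lambda_x=0$.

The density of the $i$-th observation is
$$
\tfrac12\big(1+(2\delta-1)\sqrt\kappa\,n^{-\alpha/d}\omega_i\big)\big(1+\kappa^{-1/2}n^{\alpha/d}\omega_i\theta_{x_i}(z)\big).
$$
Its average over $\omega_i=\pm1$ is $\frac12(1+(2\delta-1)\theta_{x_i}(z))$. So independent fair signs give the required mixture. $\square$

**Theorem 2.1.** *Let $\mathcal F$ be an infinite VC class of sets, and assume (C1)–(C3). Then $\varepsilon_n\ge cn^{-e_*(s,b)}$. The same bound holds under (C1)–(C4).*

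*Proof.* Under (C4) we use the uniform $Q$ from Lemma 2.5, so all distribution functions below are continuous.

First take $N=1$ and $\xi_1\equiv\kappa\nu$. By (11), $P^\xi$ is admissible and has $\rho=\kappa\nu/4$. By Lemma 2.6, no test distinguishes it from $\mathcal H$. Hence $\varepsilon_n\ge c\nu$, which settles the case $e_*=s$.

Now let $e$ and $j$ satisfy
$$
e<s,\qquad e_j\le e\le e_1,\qquad (2j-2)(s-e)\le b. \tag{12}
$$
If $e_*<s$, these conditions hold for $e=e_*$ and a minimizing $j$ in (2). We show that they imply $\varepsilon_n\ge c\varepsilon$.

Put $N=\lfloor R_{j-1}\rfloor$. Since $f_j(e)\ge0$ and $e<1/2$,
$$
(2j-2)(s-e)\le e/g+2e-1. \tag{13}
$$
Together with (7), (8) and (12), this gives
$$
N\le n^b,\qquad N\le m,\qquad N\varepsilon\to0,\qquad \varepsilon\le C\zeta(N,2j). \tag{14}
$$

*The priors.* Let $a_0=\kappa\nu$ and $a_1=\kappa_1\varepsilon$, where $\kappa_1$ is a sufficiently small constant. Note that $a_1/a_0\to\infty$. Let $\pi_1$ be the law of a variable which equals $\pm a_1$ with probability $1/(2N)$ each, and is otherwise uniform on $[-a_0,a_0]$.

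Let $\ell_i$ be the Legendre polynomials. Define $\pi_0$ by the following density with respect to the uniform law on $[-a_0,a_0]$:
$$
y\mapsto1+\frac1N\sum_{i=1}^{j-1}(4i+1)\,\ell_{2i}(a_1/a_0)\,\ell_{2i}(y/a_0).
$$
For $j=1$ the sum is empty. For $j\ge2$ the density differs from $1$ by at most $C(\kappa_1/\kappa)^{2j-2}$, so it is positive.

Both laws are symmetric. By orthogonality of the $\ell_i$, their moments agree up to order $2j-1$. Since $(a_1/a_0)^{2j}\ge N$, the difference $\Delta_t$ of their $t$-th moments satisfies
$$
|\Delta_t|\le2a_0^t+a_1^t/N\le3a_1^t/N,\qquad t\ge2j. \tag{15}
$$

Let $0\le\psi_B\le1$ be a rescaled copy of a fixed nonzero smooth bump, supported inside the block $B$. Put $\xi_l(x)=\sum_B\xi_{B,l}\psi_B(x)$, where the $\xi_{B,l}$ are independent with common law $\pi_0$ or $\pi_1$. Denote the resulting laws of the sample by $\mathbb P_0$ and $\mathbb P_1$.

By Lemma 2.6, $\mathbb P_0$ is a mixture over $\mathcal H$. Under $\pi_1$, every $P^\xi$ satisfies (C2) and (C3), by (11), Lemma 2.5(i) and $\varepsilon\asymp m^{-g}$.

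Under $\pi_1$, a block has exactly one coefficient of absolute value $a_1$ with probability at least $1/3$. On such a block Lemma 2.5 gives
$$
\|\Lambda_x\|\ge\psi_B(x)(a_1-va_0)/4 .
$$
Since $m\to\infty$, we have $\rho\ge ca_1$ with prior probability tending to one.

*The distance between the mixtures.* Under both mixtures the $Z_i$ are independent with law $Q$. Given the $Z_i$, the signs $y_i=(2\delta_i-1)\chi(Z_i)$ split into independent collections indexed by $(B,l)$, according to $x_i\in B$ and $Z_i\in I_l$.

Consider one collection, of size $K$. Its densities with respect to fair signs are
$$
L_\iota(y)=\int\prod_i\big(1+N\psi_B(x_i)\xi y_i\big)\,\pi_\iota(d\xi),\qquad\iota=0,1.
$$
Jensen's inequality, the symmetry of $\pi_0$ and $Na_0\le1/2$ give $L_0\ge z^{-K}$, where
$$
z=\exp(N^2a_0^2)\le1+2N^2a_0^2\le2.
$$
Products of distinct fair signs are orthonormal. Hence the conditional $\chi^2$-divergence for this collection is at most
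$$
z^K\sum_{t\ge2j}\binom KtN^{2t}\Delta_t^2 .
$$

The variable $K$ is binomial with parameters $n_B$ and $1/N$, where $n_B\le Cn/m$ is the number of design points in $B$. By (14),
$$
\lambda:=n_BNa_1^2\le C\kappa_1^2(N/m)^{1/(2j)}\le1 .
$$
Also,
$$
E\Big[z^K\binom Kt\Big]=\binom{n_B}t\Big(\frac zN\Big)^t\Big(1+\frac{z-1}N\Big)^{n_B-t}\le\frac{(2n_B/N)^t}{t!}\exp(2\lambda).
$$
By (15), the expected divergence is at most $C\lambda^{2j}/N^2\le C\kappa_1^{4j}/(mN)$.

The squared Hellinger distance is at most the $\chi^2$-divergence and is subadditive over products. There are $mN$ collections, so the squared Hellinger distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $C\kappa_1^{4j}$. For small $\kappa_1$ their total variation distance is at most $1/2$. Every test then has total error at least $1/2-o(1)$ at separation $ca_1$. Theorem 2.1 is proved. $\square$

We now show that this bound is attained for half-lines.

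**Theorem 2.2.** *Assume (C1)–(C4). Then, for all $\alpha,\beta>0$ and $\gamma>d/2$,*
$$
c\,n^{-e_*(s,b)}\le\varepsilon_n\le C\,n^{-e_*(s,b)} .
$$

*Proof.* Only the upper bound remains. Take $e=e_*$ in the construction above.

*Case $s\le s_\infty$.* Here $\varepsilon=\nu$ and $1/k\le C\varepsilon^2$. Let $\bar W_B=k^{-1}\sum_iW_i$. We have
$$
E\big[\|\bar W_B-\bar\mu_B\|^2\mid\mathcal G\big]\le C/k .
$$
Indeed, symmetrize and split $W_i((-\infty,t])$ into its $r$ terms containing $\mathbf 1\{Z_{iu}\le t\}$. For fixed $u$ and fixed data, the supremum over $t$ is a maximum of partial sums of independent signs with bounded coefficients. Doob's inequality gives the bound.

By (9), the statistic $(m^{-1}\sum_B\|\bar W_B\|^2)^{1/2}$ therefore differs from $(m^{-1}\sum_B\|\bar\Lambda_B\|^2)^{1/2}$ by a variable with second moment at most $C\varepsilon^2$. The latter quantity is zero under $\mathcal H$, and it is at least $\rho/2-C\varepsilon$ by (4). It suffices to reject when the statistic exceeds a large multiple of $\varepsilon$.

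*Case $s>s_\infty$: the orders.* Now $e<s$. Let $J$ be the smallest positive integer with $2J(s-e)\ge b$. For $2\le j\le J$ we have $e>s-b/(2j-2)$, so (2) forces $e\le e_j$. Also $e\le e_1$. By (7),
$$
\zeta(R_{j-1},2j)\le C\varepsilon,\qquad1\le j\le J. \tag{16}
$$

For $N=2,4,\dots,\bar N$, put $q_N=2j$ if $R_{j-1}\le N<R_j$ with $j<J$, and put $q_N=2J$ if $N\ge R_{J-1}$. Let
$$
\eta_N=N^{1/q_N}\nu\min\{1,n^b/N\}+\zeta(N,q_N),\qquad t_N=\sqrt{\varepsilon\eta_N}.
$$
If $q_N=2j<2J$, the first term of $\eta_N$ is at most $\varepsilon(N/R_j)^{1/(2j)}$. If $q_N=2J$, it is at most
$$
\varepsilon\min\big\{(N/n^b)^{1/(2J)},\,(n^b/N)^{1/2}\big\}.
$$
By (16), for $q_N=2j$ the second term is at most $C\varepsilon(R_{j-1}/N)^{1/4}$. Summing a bounded number of geometric series, we obtain
$$
\sum_N(\eta_N/\varepsilon)^{1/2}\le C,\qquad\sum_Nt_N\le C\varepsilon,\qquad\eta_N\le Ct_N. \tag{17}
$$

Let $U_N$, $M_N$, $V_N$ be the quantities of Lemma 2.4 for the partitions $\Pi_{B,N}$ and the order $q_N$. With a constant $K_0\ge1$, we reject $\mathcal H$ if
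$$
U_N>(K_0t_N)^{q_N}\quad\text{for some }N. \tag{18}
$$
We argue conditionally on $\mathcal G$, on the event of Lemma 2.3.

*The error under $\mathcal H$.* By (9),
$$
\frac1k\sum_i|\mu_i(I)|\le C\nu\min\{1,n^b/N\},\qquad I\in\Pi_{B,N}. \tag{19}
$$
The left side bounds both $|\bar\mu_B(I)|$ and $V_B(I)$. So $M_N+V_N\le C\eta_N$, and Lemma 2.4 gives $E[|U_N|\mid\mathcal G]\le C\eta_N^{q_N}$. By Markov's inequality and (17), the probability of (18) is at most
$$
CK_0^{-2}\sum_N(\eta_N/\varepsilon)^{q_N/2}\le CK_0^{-2}.
$$
Fix $K_0$ so that this is at most $1/10$.

*The error under the alternative.* Let $\rho\ge K_1\varepsilon$ with a large constant $K_1$. Every half-line is a disjoint union of at most one interval from each $\Pi_{B,N}$ and a subset of an interval from $\Pi_{B,\bar N}$. On this subset $|\bar\Lambda_B|\le rH_B\le C\varepsilon$. The union of the other intervals is a half-line or is empty, so (9) applies to it. Hence
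$$
\|\bar\Lambda_B\|\le\sum_N\max_{I\in\Pi_{B,N}}|\bar\mu_B(I)|+C\varepsilon .
$$
Use (4), Minkowski's inequality and $q_N\ge2$. For large $K_1$ they give $\sum_NM_N\ge\rho/4$. There are $O(\ln n)$ values of $N$. So by (17) there is a $\mathcal G$-measurable $N$ with
$$
M_N\ge c\Big(\frac\rho\varepsilon t_N+\frac\rho{\ln n}\Big). \tag{20}
$$

Fix this $N$ and write $q=q_N$. By (9), $|\mu_i(I)|\le Y_B:=2\sup_{x\in B}\|\Lambda_x\|+C\nu$. By (5), $m^{-1}\sum_BY_B^2\le C\rho^2$ and $\max_BY_B\le C\rho^{1/2}$. Since $N<2/\varepsilon$ and $\rho\ge\varepsilon$,
$$
V_N^q\le\frac N{k^{q/2}}\cdot\frac1m\sum_BY_B^q\le CNk^{-q/2}\rho^{1+q/2}\le C\rho^q(k\varepsilon)^{-q/2}.
$$
Thus (8) and (20) imply $V_N=o(M_N)$, uniformly in the model. By (17) and (20), also $\zeta(N,q)\le Ct_N\le CM_N/K_1$.

Lemma 2.4 now shows that $U_N$ has conditional mean at least $\frac34M_N^q$ and conditional standard deviation at most $CM_N^q/K_1$. For large $K_1$, Chebyshev's inequality gives
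$$
U_N\ge\tfrac12M_N^q>(K_0t_N)^q
$$
with probability at least $9/10$. The total error is at most $1/5+o(1)$. Theorem 2.2 is proved. $\square$

For comparison we record the rate for finite classes. It is the expected analogue of the scalar result in [8].

**Theorem 2.3.** *Assume (C1)–(C3), and let $\mathcal F$ be a VC class containing a set other than $\emptyset$ and $\mathfrak X$. If $\mathcal F$ is finite, then (1) holds. In the region (3), relation (1) holds if and only if $\mathcal F$ is finite.*

*Proof.* Let $\mathcal F$ be finite. The conclusion of Lemma 2.5 holds for $N=1$ with $v=1$: take two points separated by a set from $\mathcal F$. The proof of Theorem 2.1 then gives $\varepsilon_n\ge c\nu$. If $e_1<s$, it also gives $\varepsilon_n\ge cn^{-e_1}$, by taking $j=1$ and $e=e_1$ in (12).

For the upper bound take $e=\min\{s,e_1\}$. Use (10) with $q=2$ for each partition $\{A,\mathfrak X\setminus A\}$, $A\in\mathcal F$, and reject if one of these statistics exceeds $(K_0\varepsilon)^2$. Here $\zeta(2,2)\le C\varepsilon$ by (7). Under $\mathcal H$, (9) gives $M+V\le C\nu$. If $\rho\ge K_1\varepsilon$, then (4) and (9) give $M\ge c\rho$ for one of the partitions, and $V=o(\rho)$ as in the proof of Theorem 2.2. Lemma 2.4 bounds both errors as before.

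In the region (3), Lemma 2.1 gives $e_*<\min\{s,e_1\}$. So Theorem 2.1 excludes (1) for infinite $\mathcal F$. $\square$

**Remark 2.1.** Let $d=1$, $\gamma=2$ and $\alpha=\beta=2/9$. Every nontrivial finite class has the classical rate $n^{-4/9}$. For half-lines,
$$
s-e_j=\frac49\cdot\frac{j-1}{8j^2-2j+3}
$$
is largest at $j=2$, and the rate is $n^{-40/93}$.

**Remark 2.2.** For fixed $\beta<ds_\infty$, Lemma 2.1(c) gives infinitely many changes of regime as $\alpha$ decreases to $ds_\infty-\beta$. The minimizing $j$ in (2) then tends to infinity. So does the largest order $2J$ allowed in the test (18).

## 3. Application to random censoring

Suppose that at each $x$ a positive lifetime and a positive censoring time are independent, with continuous distribution functions $F_x$ and $K_x$. We observe their minimum $Z$ and the indicator $\delta$ that the lifetime is uncensored. The conditional Koziol–Green model [16, 17] states that $1-K_x$ is a power of $1-F_x$, with an exponent depending on $x$. For $0<p_x<1$ this is equivalent to $\mathcal H$ (see [2]).

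The Kolmogorov norm measures the cost of using this model wrongly. The Koziol–Green estimator estimates $\tilde F_x=1-(1-G_x)^{p_x}$. With $\Lambda_x(t)=\Lambda_x((-\infty,t])$, the formula for the cumulative hazard gives
$$
D_x(t):=\ln\frac{1-\tilde F_x(t)}{1-F_x(t)}=\int_0^t\frac{d\Lambda_x(u)}{1-G_x(u)} .
$$
Integrate by parts here and in $\Lambda_x(t)=\int_0^t(1-G_x)\,dD_x$. For $G_x(T)<1$ we obtain
$$
\sup_{t\le T}|\Lambda_x(t)|\le\sup_{t\le T}|D_x(t)|\le\frac2{1-G_x(T)}\sup_{t\le T}|\Lambda_x(t)| .
$$

Theorem 2.2 remains true when only censoring models are allowed. The upper bound is inherited. The models in the lower bound have subdensities $g_{1x}$ and $g_{0x}$ on $[0,1]$, for $\delta=1$ and $\delta=0$, which are bounded above and away from zero. They arise from independent lifetimes and censoring times with hazard rates $g_{1x}/(1-G_x)$ and $g_{0x}/(1-G_x)$. Thus $n^{-e_*(s,b)}$ is the minimax rate for testing the conditional Koziol–Green model under (C1)–(C4).

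In practice it is enough that the model hold approximately. Consider the hypothesis with tolerance
$$
\mathcal H_\tau:\quad\sup_{x,t}|\Lambda_x(t)|\le n^{-\tau},
$$
and let $\varepsilon_n(\tau)$ be the minimax separation with $\mathcal H_\tau$ in place of $\mathcal H$. For this problem infinitely many regimes occur even when $p_x$ and $G_x$ are smooth.

**Theorem 3.1.** *Assume (C1)–(C4) and $0<\tau\le(\alpha+\beta)/d$. Then, for the family of all models and also for the family of censoring models,*
$$
\varepsilon_n(\tau)\asymp n^{-\inf_{j\ge1}e_j(\tau)} .
$$

*Proof.* We repeat the proofs of Theorems 2.1 and 2.2 with $(\tau,1)$ in place of $(s,b)$, so that $\nu=n^{-\tau}$.

The final bound $C\nu$ in (9) remains valid, because $\tau\le(\alpha+\beta)/d$. Under the alternative, this is the only part of (9) that was used. Under $\mathcal H_\tau$ we have $\|\bar\Lambda_B\|\le\nu$, which suffices for the first case of Theorem 2.2. We also have $|\mu_i(I)|\le C\nu$ for every interval $I$. Since $N\le n$, this gives (19) with $b=1$, which suffices for the second case.

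In the lower bound Lemma 2.6 is no longer needed. By (11), the models $P^\xi$ to which it was applied belong to $\mathcal H_\tau$ themselves. They satisfy (C3), since they are either constant in $x$ or have bump coefficients at most $a_0\le a_1$. Hence $\varepsilon_n(\tau)\asymp n^{-e_*(\tau,1)}$.

Finally, only indices with $e_j(\tau)\le e_1$ matter in (2). For these, $f_j(e_j)=0$ gives (13) with $e=e_j$ and $s=\tau$, so $(2j-2)(\tau-e_j)<1$. Therefore $e_*(\tau,1)=\inf_je_j(\tau)$. $\square$

In the setting of [2] with uniformly bounded second derivatives, we have $d=1$ and $\alpha=\beta=\gamma=2$. The exact Koziol–Green model can then be tested at the rate $n^{-4/9}$. For tolerance $n^{-\tau}$ with $0<\tau\le4$, the exponent is
$$
\inf_{j\ge1}\frac{4j+4(j-1)(2j-1)\tau}{8j^2-2j+3}.
$$
It equals $\tau$ for $\tau\le2/5$ and $4/9$ for $\tau\ge13/27$, and it has infinitely many linear pieces in between. In particular, the largest tolerance of the form $n^{-\tau}$ that preserves the rate $n^{-4/9}$ is $n^{-13/27}$, which is polynomially smaller than that rate.

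## References

[1] A. A. Abdushukurov, L. R. Kakadjanova, A class of special empirical processes of independence, *J. Sib. Fed. Univ. Math. Phys.*, **8** (2015).

[2] A. A. Abdushukurov, F. A. Abdikalikov, On special empirical processes of independence in presence of covariates, *J. Sib. Fed. Univ. Math. Phys.*, **16** (2023).

[3] Yu. I. Ingster, I. A. Suslina, *Nonparametric Goodness-of-Fit Testing under Gaussian Models*, Springer, 2003.

[4] R. D. Shah, J. Peters, The hardness of conditional independence testing and the generalised covariance measure, *Ann. Statist.*, **48** (2020), 1514–1538.

[5] E. H. Kennedy, S. Balakrishnan, J. M. Robins, L. Wasserman, Minimax rates for heterogeneous causal effect estimation, *Ann. Statist.*, **52** (2024), 793–816.

[6] M. Neykov, S. Balakrishnan, L. Wasserman, Minimax optimal conditional independence testing, *Ann. Statist.*, **49** (2021), 2151–2177.

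[7] M. Bun, R. Desai, R. Ferreira Pinto Jr., Testing distributions against bounded distinguishers, arXiv:2607.15645, 2026.

[8] S. Kotekal, S. Kundu, Optimal heteroskedasticity testing in nonparametric regression, *Ann. Statist.*, **53** (2025).

[9] L. Wang, L. D. Brown, T. T. Cai, M. Levine, Effect of mean on variance function estimation in nonparametric regression, *Ann. Statist.*, **36** (2008), 646–664.

[10] I. Diakonikolas, D. M. Kane, V. Nikishkin, Optimal algorithms and lower bounds for testing closeness of structured distributions, *Proc. FOCS*, 2015.

[11] O. Lepski, A. Nemirovski, V. Spokoiny, On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields*, **113** (1999), 221–253.

[12] T. T. Cai, M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, *Ann. Statist.*, **39** (2011), 1012–1041.

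[13] C. L. Canonne, A. Jain, G. Kamath, J. Li, The price of tolerance in distribution testing, *Proc. COLT*, 2022.

[14] L. Kania, T. Manole, L. Wasserman, S. Balakrishnan, Testing imprecise hypotheses, arXiv preprint, 2025.

[15] P. Simon, *A Guide to NIP Theories*, Cambridge University Press, 2015.

[16] J. A. Koziol, S. B. Green, A Cramér–von Mises statistic for randomly censored data, *Biometrika*, **63** (1976), 465–474.

[17] N. Veraverbeke, C. Cadarso-Suárez, Estimation of the conditional distribution in a conditional Koziol–Green model, *Test*, **9** (2000), 97–122.
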